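# The price of tight empirical error bounds for discrete distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Kontorovich and Wolfer showed that the total variation error of the empirical distribution on a countable alphabet can be read off a sample of size $m$, up to a constant factor and an additive $O(m^{-1/2})$. We determine what it costs to remove the constant factor. Consider all estimators, possibly randomized, that output a probability distribution and whose risk exceeds that of the empirical distribution by at most $\varepsilon$ on every source. For small $\varepsilon$ and large $m$, the best worst-case mean absolute error with which the realized loss of such an estimator can be estimated is
$$\min\left\{e^{\Theta(1/\varepsilon^2)}/\sqrt m,\ \Theta\big(1/\sqrt{\log m}\big)\right\}.$$
Thus the loss can be known to within $O(m^{-1/2})$ at any fixed positive excess risk, but never at a vanishing one. If symbols with equal counts must receive equal mass, the answer instead has order $\min\{1/(\varepsilon\log m),1/\sqrt{\log m}\}$. We also give an estimator whose loss equals twice the empirical Rademacher complexity up to $O(m^{-1/2})$.

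## 1 Introduction

On an infinite alphabet, no sample size guarantees a small total variation (TV) error for every distribution. An assumption-free guarantee must therefore be computed from the data. Let $\hat\mu_m$ be the empirical distribution (MLE) of $m$ iid draws from $\mu$, and put $\Phi_m=m^{-1/2}\sum_i\sqrt{\hat\mu_m(i)}$. Cohen, Kontorovich and Wolfer (2020) proved that each of the inequalities
$$
\frac{\Phi_m}{4\sqrt2}-3\sqrt{\frac{\log(2/\delta)}m}\ \le\ \|\hat\mu_m-\mu\|_{\rm TV}\ \le\ \Phi_m+3\sqrt{\frac{\log(2/\delta)}{2m}} \tag{1}
$$
holds with probability at least $1-\delta$. They also showed that, in a minimax sense, no estimator–bound pair reduces the size of the bound by more than a constant factor.

The two sides of (1) differ by a factor $4\sqrt2$. Can they be made to meet, with a remainder still of order $m^{-1/2}$? We allow both the bound and the estimator to change.

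**Our contributions.** The two sides can meet in mean absolute error, but only at a cost in accuracy. Theorem 2.1 constructs an estimator within expected distance $\varepsilon\,\mathbb E\Phi_m$ of the MLE whose loss can be estimated to within $e^{C/\varepsilon^2}/\sqrt m$. Our main result, Theorem 2.2, is a lower bound for all distribution-valued estimators with small excess risk. It matches the construction, up to the constant in the exponent, until the error reaches the level $1/\sqrt{\log m}$ that the MLE itself attains.

The construction gives different masses to symbols with the same count. Theorem 2.3 shows that this is necessary under a very weak accuracy assumption, and it determines the trade-off for estimators that do not break such ties. Finally, Theorem 2.4 shows that the Rademacher bound behind (1) is an equality, up to its remainder, for a Bayesian bootstrap draw from half the sample.

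**Definitions, notation and setting.** Let $\Delta_{\mathbb N}$ be the set of distributions on $\mathbb N$. The sample $X_1,\dots,X_m$ is iid from $\mu\in\Delta_{\mathbb N}$. We write $N_i$ for the count of symbol $i$, and call $i$ *observed* if $N_i\ge1$. Note that $\Phi_m=\frac1m\sum_i\sqrt{N_i}\le1$. The loss of $\tilde\mu\in\Delta_{\mathbb N}$ is
$$L(\tilde\mu)=\|\tilde\mu-\mu\|_{\rm TV}=\sum_i(\mu(i)-\tilde\mu(i))_+ .$$

An *estimator* maps the sample and an independent random seed to $\Delta_{\mathbb N}$. Its *excess risk* and its *gap* are
$$
\operatorname{ex}(\tilde\mu)=\sup_\mu\mathbb E\,[L(\tilde\mu)-L(\hat\mu_m)],\qquad
\operatorname{gap}(\tilde\mu)=\inf_\Psi\sup_\mu\mathbb E\,|\Psi-L(\tilde\mu)|,
$$
where $\Psi$ ranges over all functions of the sample and the seed. An estimator is *natural* if it always gives equal mass to observed symbols with equal counts. It may be randomized, and it may treat unobserved symbols arbitrarily.

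We write $p_\lambda(k)=e^{-\lambda}\lambda^k/k!$ and $\hat w(\xi)=\int e^{-\mathrm i\xi x}w(x)\,dx$, and we read $1/0$ as $\infty$. The positive constants $c,C$ may change from line to line and are universal unless stated otherwise.

**Related work.** The closest result is (1), which is an empirical counterpart of the risk bounds of Berend and Kontorovich (2013). Empirical bounds in $\ell_\infty$ were developed by Kontorovich and Painsky (2024) and by Cohen, Kontorovich and Livshitz (2026).

Valiant and Valiant (2016) note that recovering the unlabeled probabilities allows a learner to estimate its own error. On alphabets of size proportional to $m$, the minimax rate is $1/\sqrt{\log m}$ both for this recovery (Han, Jiao and Weissman, 2018) and for estimating the distance to a fixed distribution (Jiao, Han and Weissman, 2018). Our endpoint $\varepsilon=0$ is what these results suggest. Our contribution is the optimization over the estimator, where logarithmic rates turn into parametric ones. We know of no earlier result on this trade-off.

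Cai and Guo (2018) proved loss-estimation lower bounds for all sufficiently accurate estimators in sparse regression. Oliveira, Lei and Tibshirani (2022) use auxiliary noise to estimate test error in Poisson models under Bregman losses, a class that excludes TV.

Several of our tools are established. Two-prior lower bounds for nonsmooth functionals appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Band-limited kernels and high-frequency perturbations are standard in deconvolution (Fan, 1991). The term "natural" comes from Orlitsky and Suresh (2015). Barnes, Dytso and Poor (2025) construct Poisson priors with prescribed posterior medians, including $ak+b$ for $0<a<1/e$ and $b>0$. We need slope one, a different quantile and a quantitative margin, and we obtain these from a Markov chain.

## 2 Main results

We begin with the constructions.

**Theorem 2.1.** *Let $m\ge2$ and $0<\varepsilon\le1/2$.*

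*(a) There is an estimator with $\mathbb E\|\tilde\mu-\hat\mu_m\|_{\rm TV}\le\varepsilon\,\mathbb E\Phi_m$ for all $\mu$, and hence $\operatorname{ex}(\tilde\mu)\le\varepsilon$, such that $\operatorname{gap}(\tilde\mu)\le e^{C/\varepsilon^2}/\sqrt m$.*

*(b) There is a natural estimator with the same accuracy guarantee and $\operatorname{gap}(\tilde\mu)\le C/(\varepsilon\log m)$.*

*(c) $\operatorname{gap}(\hat\mu_m)\le C/\sqrt{\log m}$.*

Up to the constants, no estimator improves on the better of (a) and (c).

**Theorem 2.2.** *There are universal $c,\varepsilon_0,m_0>0$ such that, for $m\ge m_0$ and $0\le\varepsilon\le\varepsilon_0$, every estimator with $\operatorname{ex}(\tilde\mu)\le\varepsilon$ satisfies*
$$
\operatorname{gap}(\tilde\mu)\ge c\min\left\{\frac{e^{c/\varepsilon^2}}{\sqrt m},\ \frac1{\sqrt{\log m}}\right\}.
$$

A version of (1) with the same leading term on both sides, valid for all $\delta$, would give gap $O(m^{-1/2})$ by integration. It is therefore impossible for any sequence of estimators whose excess risk tends to zero. The two theorems also locate a transition: for each fixed $\alpha\in(0,1/2)$, the least excess risk that permits gap $m^{-\alpha}$ is $\Theta_\alpha(1/\sqrt{\log m})$.

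For natural estimators, the better of (b) and (c) is optimal. Moreover, a logarithmic gap persists when almost all accuracy is given up.

**Theorem 2.3.** *Let $\tilde\mu$ be natural.*

*(a) There are universal $c,\varepsilon_0,m_0>0$ such that, if $m\ge m_0$ and $\operatorname{ex}(\tilde\mu)\le\varepsilon\le\varepsilon_0$, then*
$$\operatorname{gap}(\tilde\mu)\ge c\min\left\{\frac1{\varepsilon\log m},\ \frac1{\sqrt{\log m}}\right\}.$$

*(b) For each $\beta\in(0,1)$ there are $c_\beta,m_\beta>0$ such that the following holds. If $m\ge m_\beta$ and $\mathbb EL(\tilde\mu)\le1-\beta$ for all $\mu$ supported on $\{1,\dots,\lfloor\beta m\rfloor\}$, then $\operatorname{gap}(\tilde\mu)\ge c_\beta/\log m$.*

Our last result is a simple example of an estimator with parametric gap. The upper bound in (1) is obtained through the empirical Rademacher complexity of $\{0,1\}^{\mathbb N}$, which satisfies
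$$2\hat{\mathfrak R}_m=\frac1m\sum_i\mathbb E_\sigma\Big|\sum_{t:X_t=i}\sigma_t\Big|\le\Phi_m .$$
Here the $\sigma_t$ are independent uniform signs. The estimator below is the Bayesian bootstrap of Rubin (1981), applied to half the sample.

**Theorem 2.4.** *Let $m=2n$, let $(W_1,\dots,W_n)$ be uniform on the simplex and independent of the sample, and put $\tilde\mu=\sum_{t\le n}W_t\delta_{X_t}$. For all $\mu\in\Delta_{\mathbb N}$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\big|L(\tilde\mu)-2\hat{\mathfrak R}_m\big|\le C\sqrt{\log(2/\delta)/m}.$$

## 3 Proofs

Under Poisson sampling, a symbol with expected count $\lambda$ contributes $f(\lambda)/m$ to the risk of the MLE, where
$$f(\lambda)=\sum_kp_\lambda(k)(\lambda-k)_+ .$$
This function has a corner at each positive integer. The upper bounds smooth these corners by adding noise. The lower bounds show that an accurate estimator cannot smooth them much.

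### 3.1 Proof of Theorem 2.1

Let $U,U'$ be independent with density proportional to $(\sin(x/12)/x)^6$. They are symmetric, have finite fourth moments, and have a characteristic function $\varphi$ that vanishes outside $[-1/2,1/2]$. Put $\tau=\mathbb EU^2$.

For $0<\eta\le\min\{1/2,1/(2\tau)\}$ and $0\le v\le1/2$, set $K=\lceil\eta^{-2}\rceil$ and define the smoothed counts
$$
A_k=\begin{cases}0,&k=0,\\ \big(\sqrt{k-v-2\eta^2\tau}+\eta U\big)^2+(\eta U')^2,&1\le k\le K,\\ k-v+U,&k>K.\end{cases}
$$
Let $D_k=\eta\sqrt k\,(2|U|+U^2+U'^2+2\tau)$, which does not depend on $v$. For $k\ge1$,
$$
\mathbb EA_k=k-v,\qquad |A_k-(k-v)|\le D_k,\qquad \mathbb ED_k^2\le C\eta^2k. \tag{2}
$$
Write $H(k,\lambda)=\mathbb E(A_k-\lambda)_+$. The next lemma, proved in Appendix A, provides an unbiased estimate of its Poisson mean.

**Lemma 3.1.** *There is an explicit $g=g_{\eta,v}$ with $g(0)=0$ and $|g(k+1)-g(k)|\le e^{C/\eta^2}$ such that $\sum_kp_\lambda(k)g(k)=\sum_kp_\lambda(k)H(k,\lambda)$ for all $\lambda\ge0$.*

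With $\lambda_i=m\mu(i)$, we claim that
$$
\mathbb E\Big|\frac1m\sum_i\big(g(N_i)-H(N_i,\lambda_i)\big)\Big|\le\frac{e^{C/\eta^2}}{\sqrt m}. \tag{3}
$$
Indeed, $H$ is $C$-Lipschitz in $k$, by (2) for $k\le K$ and directly for $k>K$. So each summand is $e^{C/\eta^2}$-Lipschitz in $N_i$ and vanishes at $N_i=0$. For a sample of Poisson$(m)$ size, the sum has mean zero by Lemma 3.1. Passing to size $m$ adds or removes at most $\sqrt m$ points in expectation, which bounds the bias. The Efron–Stein inequality bounds the variance, and (3) follows.

Next we turn weights into distributions. Let $b\ge0$ be supported on the observed symbols, with total mass $S$. Draw $J$ uniformly from the $m$ smallest unobserved symbols, and put
$$\tilde\mu=\frac b{\max\{1,S\}}+(1-S)_+\delta_J,\qquad \Psi=1-S+\frac1m\sum_ig(N_i).$$
Since $\|\tilde\mu-b\|_1=|1-S|\le\|b-\hat\mu_m\|_1$, we have $\|\tilde\mu-\hat\mu_m\|_{\rm TV}\le\|b-\hat\mu_m\|_1$. The identity $\sum_i(\mu(i)-b_i)_+=1-S+\sum_i(b_i-\mu(i))_+$ gives
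$$
\Big|L(\tilde\mu)-(1-S)-\sum_i(b_i-\mu(i))_+\Big|\le(S-1)_++\mu(J), \tag{4}
$$
and $\mathbb E\mu(J)\le1/m$.

**Part (a).** Take $v=\eta$. Given the sample, draw $mb_i$ with the law of $(A_{N_i})_+$, independently over $i$. By (2), $\mathbb E\|b-\hat\mu_m\|_1\le C\eta\,\mathbb E\Phi_m$.

For $k>K$ we have $\mathbb E(-A_k)_+\le\tau/(4(k-v))\le\eta$. Hence $\mathbb E(A_k)_+\le k$ for every $k$, and $S$ has conditional mean at most $1$. The sum $\sum_i(b_i-\mu(i))_+$ has conditional mean $\frac1m\sum_iH(N_i,\lambda_i)$. By (2), this sum and $S$ both have conditional variance at most $C/m$. Now (3) and (4) give $\mathbb E|\Psi-L(\tilde\mu)|\le e^{C/\eta^2}/\sqrt m$. Choose $\eta=c\varepsilon$.

**Part (b).** We use absolute discounting (Ney, Essen and Kneser, 1994) with a random discount. Draw a single $v$ uniformly from $[0,\varepsilon]$ and put $b_i=(N_i-v)_+/m$. Then $\tilde\mu$ is natural, $S\le1$, and $\|b-\hat\mu_m\|_1\le\varepsilon\Phi_m$.

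If $\mathbb EZ=0$, then $0\le\mathbb E(y+Z)_+-y_+\le\mathbb E(|Z|-|y|)_+$. Hence, by (2),
$$
\mathbb E_v\big|H(k,\lambda)-(k-v-\lambda)_+\big|\le\frac1\varepsilon\,\mathbb E\int_{\mathbb R}(D_k-|y|)_+\,dy\le\frac{C\eta^2k}\varepsilon .
$$
Summing over symbols and using (3) and (4) gives $\operatorname{gap}(\tilde\mu)\le C\eta^2/\varepsilon+e^{C/\eta^2}/\sqrt m$. Take $\eta$ to be a large constant multiple of $1/\sqrt{\log m}$. This is admissible for large $m$, and bounded $m$ is covered by $\operatorname{gap}\le1$.

**Part (c).** By the triangle inequality, the statistic $\Psi$ of part (a) estimates $L(\hat\mu_m)$ to within $C\eta+e^{C/\eta^2}/\sqrt m$. Choose $\eta$ as in part (b). ∎

### 3.2 Proof of Theorem 2.2

We first reduce the problem to comparing two priors. We then find a prior under which every accurate estimator is close to the MLE, and finally perturb that prior near $\lambda=1$. Throughout, $m$ is large.

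**The experiment.** For a prior $\Pi_0$ on $[0,\infty)$, write $q(k)=\int p_\lambda(k)\,d\Pi_0$. Call $\Pi_0$ *$B$-regular* if
$$\int\lambda^2\,d\Pi_0\le B\qquad\text{and}\qquad q(k)\ge4^{-k}/B\quad\text{for all }k\ge0.$$
Up to and including Lemma 3.2, constants may depend on $B$. Let $d$ be the least integer with $n:=d\int\lambda\,d\Pi_0\ge m+m^{2/3}$. Then $d\asymp m$ and $n=m+m^{2/3}+O(1)$.

Under $\mathbb P_0$, draw $\lambda_1,\dots,\lambda_d$ iid from $\Pi_0$. Put $\Lambda=\sum_i\lambda_i$ and $\mu(i)=\lambda_i/\Lambda$, with $\mu=\delta_1$ if $\Lambda=0$. Given these, draw $X_1,X_2,\dots$ iid from $\mu$ and an independent $M\sim\mathrm{Poisson}(\Lambda)$. The estimator uses $X_1,\dots,X_m$ as usual. Define
$$M_i=\#\{t\le M:X_t=i\},\qquad a_i=n\tilde\mu(i),\qquad \mathcal E=\{M\ge m\}.$$

Let $\mathcal F$ be generated by $M$, $X_1,\dots,X_M$ and the seed. On $\mathcal E$, both $\tilde\mu$ and any $\Psi$ are $\mathcal F$-measurable. The $M_i$ are iid with law $q$, and given $\mathcal F$ the law of $\lambda_i$ is $p_\lambda(M_i)\Pi_0(d\lambda)/q(M_i)$. The second-moment bound gives
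$$
\mathbb E_0|\Lambda-n|+\mathbb E_0|M-n|\le C\sqrt m,\qquad \mathbb P_0(\mathcal E^c)\le Cm^{-1/3}. \tag{5}
$$
Moreover, for every estimator,
$$
\Big|L(\tilde\mu)-\frac1n\sum_{i\le d}(\lambda_i-a_i)_+\Big|\le|\Lambda/n-1|. \tag{6}
$$

For $w\in L^1(\mathbb R)$, define a signed measure $\nu[w]$ of total mass zero by
$$\int F\,d\nu[w]=\int_{\mathbb R}\big(F(x^2)-F(0)\big)e^{-4x^2}w(x)\,dx.$$
Put $\phi_k(x)=e^{-4x^2}p_{x^2}(k)=e^{-5x^2}x^{2k}/k!$. Since $y^k/k!\le4^{-k}e^{4y}$ for $y\ge0$,
$$
|\phi_k(x+\mathrm is)|\le4^{-k}e^{-x^2+9s^2}. \tag{7}
$$

**Lemma 3.2 (two priors).** *Let $\Pi_0$ be $B$-regular, and let $w$ be a real Schwartz function with $\hat w=0$ on $(-\omega,\omega)$. Suppose that $\Pi_0+\nu[w]$ is a probability measure and that $\zeta:=\sqrt m\,\|w\|_1e^{-\omega^2/36}\le1$. Put*
$$I(k,a)=\int(x^2-a)_+\phi_k(x)w(x)\,dx,\qquad Y=\frac1n\sum_{i\le d}\frac{I(M_i,a_i)}{q(M_i)}.$$
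*Then, for $m\ge m_0(B)$, every estimator and every $r>0$,*
$$2\operatorname{gap}(\tilde\mu)\ge r\big(\mathbb P_0(\mathcal E,\ |Y|\ge r)-C\zeta\big)-C/\sqrt m.$$

**A prior that favors the MLE.** Define
$$R_k(\lambda,a)=(\lambda-a)_+-(\lambda-k)_++(a-k)/3.$$
This is the cost of reporting $a$ in place of $k$. Its last term is a Lagrange multiplier for the constraint on total mass.

**Lemma 3.3.** *There are universal $B,\gamma>0$ and $t_0\in(0,1/4]$, and a prior $\Pi$ with $\Pi(\{0\})=3/4$, with the following property. Whenever $w\ge0$ and $\|w\|_1\le t_0$, the prior $\Pi_0=\Pi+\nu[w]$ is $B$-regular and*
$$
\int p_\lambda(k)R_k(\lambda,a)\,\Pi_0(d\lambda)\ge\gamma4^{-k}|a-k|\qquad\text{for all integers }k\ge0\text{ and reals }a\ge0. \tag{8}
$$

Lemmas 3.2 and 3.3 are proved in Appendix B.

**Lemma 3.4.** *If $\Pi_0$ is as in Lemma 3.3 and $\operatorname{ex}(\tilde\mu)\le\varepsilon$, then*
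$$\mathbb E_0\Big[\mathbf 1_{\mathcal E}\,\frac1n\sum_{i\le d}\frac{4^{-M_i}}{q(M_i)}|a_i-M_i|\Big]\le C(\varepsilon+m^{-1/3}).$$

*Proof.* Since $\tilde\mu$ is a probability distribution, $\sum_{i\le d}a_i\le n$. On $\mathcal E$ we also have $\sum_i|M_i-n\hat\mu_m(i)|\le(M-m)+(n-m)$. Applying (6) to both $\tilde\mu$ and $\hat\mu_m$ gives, on $\mathcal E$,
$$
\frac1n\sum_{i\le d}R_{M_i}(\lambda_i,a_i)\le L(\tilde\mu)-L(\hat\mu_m)+\frac{2|\Lambda-n|+(M-m)+(n-m)+|n-M|}n .
$$
By (5), the expectation of the right side over $\mathcal E$ is at most $\varepsilon+Cm^{-1/3}$. On the left, condition on $\mathcal F$ and apply (8). ∎

**The perturbation.** Fix a real even Schwartz function $\psi$ with $\|\psi\|_1=1$ such that $\hat\psi\le0$ and $\hat\psi$ is supported in $1\le|\xi|\le2$. Then $\int\psi=\int y\psi(y)\,dy=0$. The identity
$$
y_+=\frac y2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\theta y}{\theta^2}\,d\theta \tag{9}
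$$
shows that $\int y_+\psi(y)\,dy=-\frac1{2\pi}\int\hat\psi(\theta)\theta^{-2}d\theta>0$.

For a small constant $c_0$, to be fixed below, put
$$
\omega=\min\{c_0/\varepsilon,\sqrt{20\log m}\},\qquad t=\frac{t_0e^{\omega^2/40}}{\sqrt m}\le t_0,\qquad w(x)=t\omega\,\psi(\omega(x-1)).
$$
Once $c_0$ is fixed, we can choose $\varepsilon_0$ and $m_0$ so that $\omega$ exceeds any given constant.

Write $w=w_+-w_-$ and take $\Pi_0=\Pi+\nu[w_-]$. Then $\Pi_0+\nu[w]=\Pi+\nu[w_+]$ is a probability measure, and Lemma 3.2 applies with $\zeta=t_0e^{-\omega^2/360}$.

Let $Y^*$ be $Y$ with each $a_i$ replaced by $M_i$. By (7),
$$|I(k,a)-I(k,k)|\le t4^{-k}|a-k|,\qquad |I(k,k)|\le t4^{-k}.$$
The first bound lets us control $Y-Y^*$ by Lemma 3.4. The second shows that $Y^*$ is a sum of $d$ iid terms, each of size at most $Ct/n$. Therefore
$$
\mathbb E_0\big[\mathbf 1_{\mathcal E}|Y-\mathbb E_0Y^*|\big]\le Ct(\varepsilon+m^{-1/3}). \tag{10}
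$$

Next, $\mathbb E_0Y^*=\frac dn\int f(x^2)e^{-4x^2}w(x)\,dx$. On $[0,2]$ we have $f(\lambda)=\lambda e^{-\lambda}(1+(\lambda-1)_+)$. Since $f(x^2)e^{-4x^2}$ is bounded, there are constants $\alpha_0,\alpha_1$ such that, on all of $\mathbb R$,
$$f(x^2)e^{-4x^2}=\alpha_0+\alpha_1(x-1)+2e^{-5}(x-1)_++O((x-1)^2).$$
The affine part integrates to zero against $w$. For large $\omega$ it follows that
$$\mathbb E_0Y^*=\frac dn\,t\Big(\frac{2e^{-5}}\omega\int y_+\psi(y)\,dy+O(\omega^{-2})\Big)\ge\frac{2c_1t}\omega,$$
with $c_1>0$ universal. By (5), (10) and Markov's inequality,
$$\mathbb P_0(\mathcal E,\ Y\ge c_1t/\omega)\ge1-C\omega(\varepsilon+m^{-1/3}).$$
Fix $c_0$ so that this is at least $3/4$ for large $m$. For large $\omega$, Lemma 3.2 now gives
$$2\operatorname{gap}(\tilde\mu)\ge\frac{c_1t}{2\omega}-\frac C{\sqrt m}\ge\frac{c\,e^{\omega^2/40}}{\omega\sqrt m}.$$
The two possible values of $\omega$ give the two terms in the theorem. ∎

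### 3.3 Proof of Theorem 2.3

When many symbols receive the same mass, the loss has a corner, although its location may now depend on the data and the seed. We detect it by averaging over frequencies, as in Wiener's theorem on the atoms of a measure.

Fix a strictly positive Schwartz probability density $\kappa$ with $\hat\kappa$ supported in $[-1,1]$. For example, take the squared modulus of the Fourier transform of a smooth bump on $[-1/2,1/2]$, convolve it with a Gaussian, and normalize. Put $\kappa_h(x)=h^{-1}\kappa((x-1)/h)$.

**Lemma 3.5.** *Let $(\log m)^{-1/2}\le h\le1$, let $\Pi'$ be a prior with $\Pi'(\{0\})\ge1/2$, and suppose that $\Pi_0=\Pi'+t_0\nu[\kappa_h]$ is $B$-regular. Let $\mathcal G$ be the set of observed symbols with*
$$M_i\le B,\qquad a_i\ge1/B,\qquad|\sqrt{a_i}-1|\le Bh.$$
*If $\tilde\mu$ is natural and $\mathbb E_0[\mathbf 1_{\mathcal E}|\mathcal G|]\ge n/B$, then $\operatorname{gap}(\tilde\mu)\ge c_B/(h\log m)$ for $m\ge m_0(B)$.*

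*Proof.* Constants in this proof depend on $B$. For $\omega\ge12\sqrt{\log m}$, put $w(x)=t_0\kappa_h(x)\cos\omega x$. Then $\Pi_0+\nu[w]$ is a probability measure. The transform $\hat w$ is bounded by $1$ and supported within $1/h$ of $\pm\omega$. So Lemma 3.2 applies with $\omega/2$ in place of $\omega$, and $\zeta\le m^{-1/2}$. Note that $\mathbb P_0$ does not depend on $\omega$.

*Computing $Y$.* Define Schwartz antiderivatives $w_j$ of $w$ by $\hat w_j(\xi)=\hat w(\xi)/(\mathrm i\xi)^j$. On the support of $\hat w$ we have $|\xi^{-2}-\omega^{-2}|\le Ch^{-1}\omega^{-3}$, so Fourier inversion gives
$$\|w_2+w/\omega^2\|_\infty+\|w_3\|_\infty\le Ch^{-2}\omega^{-3}.$$
The distributional second derivative of $(x^2-a)_+\phi_k(x)$ is
$$2\sqrt a\,\phi_k(\sqrt a)(\delta_{\sqrt a}+\delta_{-\sqrt a})+\mathbf 1[x^2>a]\big((x^2-a)\phi_k(x)\big)''.$$
By (7) and Cauchy's estimates, $|\phi_k^{(j)}(x)|\le C4^{-k}e^{-x^2/2}$ for $j\le3$. Hence the last term is a function of total variation at most $C4^{-k}$, uniformly in $a\ge0$. We integrate by parts twice in $I(k,a)$, and once more for that term, to get
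$$I(k,a)=-2\omega^{-2}\sqrt a\,\phi_k(\sqrt a)\big(w(\sqrt a)+w(-\sqrt a)\big)+O(4^{-k}h^{-2}\omega^{-3}).$$
Consequently,
$$
Y=-\frac{2t_0}{h\omega^2}\Big(\Xi(\omega)+O\Big(\frac1{h\omega}\Big)\Big),\qquad \Xi(\omega)=\sum_{i\le d}\theta_i\cos(\omega\sqrt{a_i}), \tag{11}
$$
where
$$\theta_i=\frac{\sqrt{a_i}\,\phi_{M_i}(\sqrt{a_i})}{n\,q(M_i)}\;h\big(\kappa_h(\sqrt{a_i})+\kappa_h(-\sqrt{a_i})\big).$$
We have $0\le\theta_i\le C/n$ for all $i$, so $|\Xi|\le C$. For $i\in\mathcal G$ we also have $\theta_i\ge c/n$.

*Choosing the frequency.* Let $Z$ be standard normal. For $s>0$ and $u,u'\ge0$,
$$\mathbb E\cos(sZu)\cos(sZu')=\tfrac12\big(e^{-s^2(u-u')^2/2}+e^{-s^2(u+u')^2/2}\big)\ge\tfrac12\mathbf 1[u=u'].$$
On $\mathcal E$, symbols in $\mathcal G$ satisfy $1\le N_i\le M_i\le B$. As $\tilde\mu$ is natural, at least $|\mathcal G|/B$ of them share one value of $a_i$. Thus $\mathbb E_Z\,\Xi(sZ)^2\ge c(|\mathcal G|/n)^2$ on $\mathcal E$. By Jensen's inequality,
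$$\mathbb E_Z\mathbb E_0[\mathbf 1_{\mathcal E}\,\Xi(sZ)^2]\ge c\qquad\text{for every }s>0.$$

Since $|\Xi|\le C$, there is a constant $D$ such that the event $|Z|\notin[1/D,D]$ contributes at most half of this lower bound. As $\Xi$ is even, every interval $[\Omega,D^2\Omega]$ therefore contains a deterministic $\omega$ with $\mathbb E_0[\mathbf 1_{\mathcal E}\Xi(\omega)^2]\ge c$. For this $\omega$, boundedness gives $\mathbb P_0(\mathcal E,\ |\Xi(\omega)|\ge c_2)\ge c_2$, where $c_2>0$ does not depend on $\Omega$.

Take $\Omega$ to be a sufficiently large constant multiple of $\sqrt{\log m}$. The error term in (11) is then at most $c_2/2$. Lemma 3.2, with $r=c/(h\log m)$, completes the proof. ∎

**Part (a).** Take $\Pi'=\Pi$ from Lemma 3.3 and $h=\max\{\varepsilon,(\log m)^{-1/2}\}$. All expectations below are restricted to $\mathcal E$.

The expected number of $i$ with $M_i=1$ is at least $dq(1)-d\,\mathbb P_0(\mathcal E^c)\ge cn$. At most $M-m$ of these symbols are unobserved, which is $o(n)$ in expectation. By Lemma 3.4, the expected number of them with $|a_i-1|>Bh$ is at most $Cn/B$. Choose $B$ large, and then choose $\varepsilon_0$ and $m_0$ so that $Bh\le1/2$. The remaining symbols belong to $\mathcal G$, so Lemma 3.5 applies.

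**Part (b).** Constants now depend on $\beta$. Take $h=1$, and let $\Pi'$ be the equal mixture of $\delta_0$ and the exponential law of mean $20/\beta$. The Poisson mixture of the latter is geometric with ratio above $1/2$, so $\Pi_0$ is $B$-regular for all large $B$. Its mean is at least $10/\beta$, so $d\le\beta m/4$ for large $m$.

By hypothesis, $\mathbb E_0\sum_i\min\{\mu(i),\tilde\mu(i)\}\ge\beta$. The expected $\mu$-mass of unobserved symbols is at most $d/m\le\beta/4$. Hence, by (5),
$$\mathbb E_0\Big[\mathbf 1_{\mathcal E}\frac1n\sum_{i\ {\rm observed}}\min\{\lambda_i,a_i\}\Big]\ge\beta/2.$$
For any random set $T\subseteq\{1,\dots,d\}$, Cauchy–Schwarz gives $\mathbb E_0\frac1n\sum_{i\in T}\lambda_i\le C\sqrt{\mathbb E_0|T|/n}$. The sets $\{i:M_i>B\}$ and $\{i:a_i>B\}$ each have expected size at most $n/B$. Symbols with $a_i<1/B$ contribute at most $d/(nB)$. Every other observed symbol lies in $\mathcal G$. Thus
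$$\beta/2\le C/\sqrt B+C\sqrt{\mathbb E_0[\mathbf 1_{\mathcal E}|\mathcal G|]/n},$$
with $C$ independent of $B$. For large $B$, Lemma 3.5 applies. ∎

### 3.4 Proof of Theorem 2.4

**The means.** Let $N_i'$ and $N_i''$ be the counts in the two halves of the sample. Given $N_i'=k$, the mass $\tilde\mu(i)$ has the law of $Q\sim\mathrm{Beta}(k,n-k)$, which is degenerate for $k=0$ and $k=n$. We have
$$\mathbb E(Q-p)_+=\tfrac1n\mathbb E\big(k-\mathrm{Bin}(n,p)\big)_+,$$
because both sides vanish at $p=1$ and have derivative $-\mathbb P(\mathrm{Bin}(n-1,p)\le k-1)$. Summing over symbols,
$$\mathbb EL(\tilde\mu)=\frac1n\sum_i\mathbb E(N_i'-N_i'')_+=\frac1m\sum_i\mathbb E|N_i'-N_i''|.$$
By exchangeability, this equals $\mathbb E\frac1m\sum_i|\sum_{t:X_t=i}\sigma_t|$ for every fixed balanced sign vector $\sigma$.

We compare with uniform signs as in Bartlett and Mendelson (2002). A sign vector can be balanced with $|\sum_t\sigma_t|/2$ flips, and each flip changes the statistic by at most $2/m$. Hence $|\mathbb EL(\tilde\mu)-2\mathbb E\hat{\mathfrak R}_m|\le m^{-1/2}$.

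**The fluctuations.** Write $W_t=Z_t/(n\bar Z)$, where the $Z_t$ are iid standard exponentials with average $\bar Z$. Put
$$L'=\sum_i\Big(\mu(i)-\frac1n\sum_{t\le n:X_t=i}Z_t\Big)_+,$$
so that $|L(\tilde\mu)-L'|\le|\bar Z-1|$.

Deleting the $t$th point increases $L'$ by an amount in $[0,Z_t/n]$. So the $t$th Doob increment of $L'$ is, up to sign, a conditionally centered version of a variable in $[0,Z_t/n]$. For $|s|\le n/2$, its conditional log-moment generating function is at most $\sum_{j\ge2}(|s|/n)^j\le2s^2/n^2$. This gives
$$\mathbb P(|L'-\mathbb EL'|>y)\le2e^{-ny^2/8}\qquad(0\le y\le2).$$
The same bound holds for $\bar Z$, and $\mathbb E|\bar Z-1|\le n^{-1/2}$. Finally, $2\hat{\mathfrak R}_m$ has bounded differences $2/m$, so McDiarmid's inequality applies to it. A union bound proves the theorem. Larger $y$ need not be considered, since $L(\tilde\mu)$ and $2\hat{\mathfrak R}_m$ both lie in $[0,1]$. ∎

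## A Analysis of the smoothed counts

*Proof of Lemma 3.1.* We first use additive noise at every count, and then correct the counts $k\le K$.

**Additive noise.** Put $H_\infty(k,\lambda)=\mathbb E(k-v+U-\lambda)_+$ and $z_\theta=e^{\mathrm i\theta}-\mathrm i\theta$. For $N\sim\mathrm{Poisson}(\lambda)$,
$$\mathbb Ee^{\mathrm i\theta(N-\lambda)}=e^{\lambda(z_\theta-1)}=\mathbb Ez_\theta^N.$$
On the support of $\varphi$ we have $|z_\theta|^2=1-2\theta\sin\theta+\theta^2\le1$ and $|z_\theta-1|\le\theta^2/2$. Define
$$g_\infty(k)=-\frac v2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\operatorname{Re}\big(\varphi(\theta)e^{-\mathrm i\theta v}z_\theta^k\big)}{\theta^2}\,d\theta .$$
The integrand is nonnegative, so (9) and Tonelli's theorem give $\mathbb Eg_\infty(N)=\mathbb EH_\infty(N,\lambda)$. The two bounds on $z_\theta$ give $|g_\infty(k+1)-g_\infty(k)|\le1/(4\pi)$.

**The correction.** Let $r_k(\lambda)=H(k,\lambda)-H_\infty(k,\lambda)$ for $\lambda\ge0$. It vanishes for $k>K$. For $k\le K$, we claim that it extends to an entire function with
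$$
|r_k^{(j)}(0)|\le e^{C/\eta^2}2^{-j}\qquad(j\ge0). \tag{12}
$$
The cases $j=0,1$ follow from $|r_k(0)|\le CK$ and $|r_k'(0)|\le1$. On $(0,\infty)$, the second derivative $r_k''$ is the density of $A_k$ (zero if $k=0$) minus the density of $k-v+U$. By Fourier inversion, the latter density is entire, and its $j$th derivative is at most $2^{-j}$ in absolute value on $\mathbb R$.

For $1\le k\le K$, the variable $A_k$ is the squared length of a planar random vector whose characteristic function $\chi$ is supported in $[-\frac1{2\eta},\frac1{2\eta}]^2$. Fourier inversion and integration over circles give the density of $A_k$ as
$$\frac1{4\pi}\int_{\mathbb R^2}\chi(\xi)J_0(|\xi|\sqrt\lambda)\,d\xi,\qquad J_0(|\xi|\sqrt\lambda)=\sum_{j\ge0}\frac{(-|\xi|^2\lambda/4)^j}{(j!)^2}.$$
This is entire in $\lambda$. Its $j$th derivative at zero has absolute value at most
$$\eta^{-2}(8\eta^2)^{-j}/j!\le\eta^{-2}e^{1/(4\eta^2)}2^{-j}.$$
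This proves (12).

Expanding $r_k$ at zero gives
$$p_\lambda(k)r_k(\lambda)=\sum_{l\ge k}p_\lambda(l)\binom lkr_k^{(l-k)}(0).$$
Hence
$$g(l)=g_\infty(l)+\sum_{k=0}^{\min\{K,l\}}\binom lkr_k^{(l-k)}(0)$$
has the required Poisson mean. Since $\binom lk2^{-(l-k)}\le2^k$, the added sum is at most $e^{C/\eta^2}$ in absolute value, uniformly in $l$. This gives the Lipschitz bound. Taking $\lambda=0$ gives $g(0)=H(0,0)=0$. ∎

## B Auxiliary lemmas for the lower bounds

### B.1 Proof of Lemma 3.2

Shifting the contour by $|\xi|/18$ and using (7) gives $|\hat\phi_k(\xi)|\le\sqrt\pi\,4^{-k}e^{-\xi^2/36}$. By Parseval's identity,
$$\Big|\int\phi_kw\Big|\le\frac{\|w\|_1}{2\pi}\int_{|\xi|\ge\omega}|\hat\phi_k|\le3\cdot4^{-k}\|w\|_1e^{-\omega^2/36}.$$
Let $\Pi_1=\Pi_0+\nu[w]$, and let $q_1$ be its Poisson mixture. For $k\ge1$ we have $q_1(k)-q(k)=\int\phi_kw$. The difference at $k=0$ is minus the sum of the others. Hence
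$$
|q_1(k)/q(k)-1|\le3B\zeta/\sqrt m\qquad\text{for all }k\ge0. \tag{13}
$$

Define $\mathbb P_1$ as $\mathbb P_0$ was defined, with the prior $\Pi_1$ and the same $d$ and $n$. Let $P_0,P_1$ be the restrictions of the two laws to $\mathcal F$. Given the counts $M_i$, the order of the sample and the seed have the same law under both. So (13), the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality give $\|P_0-P_1\|_{\rm TV}\le C\zeta$.

The moments of a prior are the factorial moments of its Poisson mixture. By (13), the first two moments of $\Pi_1$ therefore agree with those of $\Pi_0$ up to a factor $1+O(m^{-1/2})$. In particular, $\mathbb E_1|\Lambda/n-1|\le C/\sqrt m$.

For $b\in\{0,1\}$, let $\ell_b(k,a)$ be the posterior mean of $(\lambda-a)_+$ under $\Pi_b$ given the count $k$, and put $\bar L_b=\frac1n\sum_{i\le d}\ell_b(M_i,a_i)$. By (6) and the conditional Jensen inequality, every $\Psi$ satisfies
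$$\sup_\mu\mathbb E|\Psi-L(\tilde\mu)|\ge\int_{\mathcal E}|\Psi-\bar L_b|\,dP_b-C/\sqrt m.$$
Adding the two inequalities gives
$$2\operatorname{gap}(\tilde\mu)\ge\int_{\mathcal E}|\bar L_1-\bar L_0|\,d(P_0\wedge P_1)-C/\sqrt m.$$

Finally, $q_1(k)\ell_1(k,a)=q(k)\ell_0(k,a)+I(k,a)$. Together with (13), this gives $|\bar L_1-\bar L_0-Y|\le C\bar L_1/\sqrt m$. Since $\int_{\mathcal E}\bar L_1\,dP_1\le\mathbb E_1\Lambda/n\le C$, we may replace $\bar L_1-\bar L_0$ by $Y$ at a cost of $C/\sqrt m$. The event $\mathcal E\cap\{|Y|\ge r\}$ has $(P_0\wedge P_1)$-measure at least its $P_0$-probability minus $C\zeta$, which proves the lemma. ∎

### B.2 Proof of Lemma 3.3

We want each count $k\ge1$ to be a posterior $2/3$-quantile, with some margin. The prior will be a reweighted stationary law of a Markov chain.

**The chain.** The states are the integer pairs $(j,x)$ with $j\ge0$, $x\in\{j,j+1\}$ and $x\ge1$. Let $\rho(y)=y_+-y/3\ge0$. From $(j,x)$, choose $k\ge0$ with probability
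$$p_x(k)\rho(x-k)/f(x),$$
and then move to a uniformly chosen state with first coordinate $k$. These probabilities sum to one because a Poisson$(x)$ variable has mean $x$. Every $k\ne x$ can be chosen, so the chain is irreducible. For each state $(j,x)$, a telescoping sum gives
$$
f(x)=xp_x(x-1)=xp_x(x)=xp_x(j). \tag{14}
$$

Let $N\sim\mathrm{Poisson}(x)$. As $x\to\infty$, the variable $(N-x)/\sqrt x$ converges to a standard normal together with all its moments. Thus $f(x)\sim\sqrt{x/(2\pi)}$, and the chosen $k$ satisfies
$$\mathbb E(k-x)=\frac{\frac13\mathbb E(N-x)_+^2-\frac23\mathbb E(x-N)_+^2}{f(x)}\sim-\frac{\sqrt{2\pi x}}6,\qquad\mathbb E|k-x|^l=O(x^{l/2})\quad(l=2,3).$$
The next location $x'\in\{k,k+1\}$ therefore satisfies $\mathbb E[x'^3-x^3]\le-x^2$ outside a finite set of states, and $\mathbb Ex'^3<\infty$ at every state.

We use the following form of the Foster–Lyapunov criterion (Meyn and Tweedie, 2009, Theorems 11.3.4 and 14.3.7). Suppose that an irreducible chain on a countable space satisfies $PV\le V-F+b\mathbf 1_T$, where $V\ge0$ is finite-valued, $F\ge1$, $b<\infty$ and $T$ is finite. Then it has a stationary probability under which $F$ is integrable.

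Taking $V=x^3$ and $F=x^2$, we obtain a stationary law $s(j,x)$ with $\sum s(j,x)x^2<\infty$. It is everywhere positive by irreducibility. Put $s_k=\sum_xs(k,x)$ and $u(j,x)=s(j,x)/f(x)$. Since $\inf_{x\ge1}f(x)>0$, the measure $u$ is finite and has a finite second moment. Unless indicated otherwise, the sums below run over all states $(j,x)$.

**The quantile identity.** Stationarity and (14) give, respectively,
$$
s_k=\sum u\,p_x(k)\rho(x-k),\qquad s_k=\sum_{j=k}u\,xp_x(k). \tag{15}
$$
Put $T_k=\sum u\,p_x(k)(\mathbf 1[j\ge k]-\frac13)$. We have $(k+1)p_x(k+1)=xp_x(k)$ and $(x-k)(\mathbf 1[j\ge k]-\frac13)=\rho(x-k)$. By (15),
$$(k+1)T_{k+1}-kT_k=\sum u\,p_x(k)\big(\rho(x-k)-x\mathbf 1[j=k]\big)=0\qquad(k\ge0).$$
Hence $T_k=0$ for every $k\ge1$.

**The margin.** For every state,
$$R_k(x,a)+(a-k)\big(\mathbf 1[j\ge k]-\tfrac13\big)=\begin{cases}(x-a)_+,&j<k,\\(a-x)_+,&j\ge k.\end{cases}$$
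For $k\ge1$, sum this against $u\,p_x(k)$, use $T_k=0$, and keep only the states $(k-1,k)$ and $(k,k)$. Since $s(j,x)\ge s_j/2$, (14) gives
$$
\sum u\,p_x(k)R_k(x,a)\ge\frac{\min\{s_{k-1},s_k\}}{2k}\,|a-k|. \tag{16}
$$

To bound $s_k$ from below, let $G_k=\sum u\,p_x(k)$. For $k\ge1$, the identity $T_k=0$ says that $\sum_{j\ge k}u\,p_x(k)=G_k/3$. Therefore
$$(k+1)G_{k+1}=\sum u\,xp_x(k)\ge kG_k/3,$$
and so $G_k\ge3^{1-k}G_1/k$. Apart from $(k,k)$, every state with $j\ge k$ has $\rho(x-k)\ge2/3$. By (14) and (15),
$$\frac{G_k}3\le\frac{s_k}{2k}+\frac32s_k\le2s_k.$$
The coefficient in (16) is thus at least $c3^{-k}/k^2\ge c'4^{-k}$.

**The prior.** Let $\Pi=\frac34\delta_0+\frac14\Pi_u$, where $\Pi_u$ is the law of $x$ under the normalized measure $u$. For $k\ge1$ the atom at zero contributes nothing, so (16) gives (8) for $\Pi$. For $k=0$ we have $R_0(0,a)=a/3$ and $R_0(\lambda,a)\ge-2a/3$, so the integral in (8) is at least $a/4-a/6=a/12$. Hence $\Pi$ satisfies (8) with some constant $2\gamma>0$.

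Finally, $|R_k(\lambda,a)|\le|a-k|$. By (7), adding $\nu[w]$ changes the integral in (8) by at most $2\|w\|_14^{-k}|a-k|$. Take $t_0=\min\{\gamma/2,1/4\}$. Then $\Pi_0=\Pi+\nu[w]$ is a probability measure satisfying (8), and its second moment is bounded uniformly in $w$. The bound $|R_k(\lambda,a)|\le|a-k|$ and (8) also give $q(k)\ge\gamma4^{-k}$, so $\Pi_0$ is $B$-regular for a universal $B$. ∎
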